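# Linearized block coordinate descent without bounded iterates: exponential complexity, failure, and an optimal safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine what LiBCoD, the randomized block Gauss–Newton method of Nabou, El Bourkhissi, Stich and Valkonen, achieves when nothing keeps its iterates bounded. With globally Lipschitz derivatives, the one-block method needs $\mathcal O(\epsilon^{-2})$ iterations. With two or more blocks, we show that the worst-case complexity of both the monotone and the nonmonotone variant is $\exp(\Theta(1/\epsilon))$. In polynomial least squares, the method finds approximate stationary points for every quadratic system, but it can fail on a cubic one. We then add a safeguard to the regularization parameter and obtain a complexity bound under local Lipschitz continuity, with no bound on the iterates or the level sets. In the globally Lipschitz case this bound is $\mathcal O(\epsilon^{-4})$, and no choice of blocks and regularization parameters does better.

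**Keywords** Composite problems, coordinate descent, Gauss–Newton method, unbounded iterates, lower bounds.

## 1 Introduction and motivation

Many models in machine learning and signal processing have unbounded level sets. A factorization can be rescaled without changing its loss, and in weighted low-rank approximation the infimum need not be attained [6]. Such models are often fitted one block of variables at a time, and they have the composite form
$$\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+h(F(x))+g(x),\qquad g(x)=\sum_{i=1}^b g_i(x^i),\tag{1}$$
where $f$ and $F$ are smooth, $h$ is smooth and convex, and each $g_i$ is convex.

For this problem, Nabou, El Bourkhissi, Stich and Valkonen [13] proposed LiBCoD, which takes a regularized Gauss–Newton step in a random block. They analyze its monotone variant for bounded iterates, and introduce a nonmonotone variant in order to drop that hypothesis. However, the second analysis uses a compact level set [13, Lemma 4.2], which again bounds the iterates. We therefore ask: *what is the complexity of LiBCoD when its iterates are free to escape?*

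**Related Work.** When all variables move together, escape is harmless under global Lipschitz assumptions. Marumo, Okuno and Takeda [12] obtain an $\mathcal O(\epsilon^{-2})$ iteration bound whose leading term does not involve the size of the Jacobian. Yudin and Gasnikov [20] give matching upper and lower bounds for minimizing $\|F\|$ when the Jacobian is Lipschitz but possibly unbounded.

For block methods, the standard rates [14, 17] require a uniform bound on the block curvature of the smooth part. Even for bilinear $F$, the function $h\circ F$ need not have one. The results we know of without such a bound rely on compactness or concern accumulation points. Proximal alternating schemes are analyzed along bounded sequences [1, 2], and results for regularized alternating least squares describe limit points [10]. For locally Lipschitz gradients, Pérez-Aros and Torregrosa-Belén [18] assume that their randomized block method has a bounded subsequence, and Yang [21] assumes a compact level set. The full-block analysis of Kanzow and Mehlitz [9] also concerns accumulation points.

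On the negative side, Powell [19] showed that exact cyclic coordinate descent can cycle, a defect that proximal terms remove [7]. Patel and Berahas [16] showed that gradient descent with prescribed step sizes can diverge when the gradient is only locally Lipschitz. In our examples for LiBCoD, every step is proximal and passes a sufficient decrease test, and the conclusions hold for every order of the blocks.

**Contributions.** A Gauss–Newton step absorbs the curvature of its own block, so the regularization parameter can stay small while the coupling between blocks grows. A variable with a tiny gradient then drifts away and stiffens the coupling faster than the other variables converge. Our results quantify this effect.

- (i) For globally Lipschitz derivatives, we prove $\sum_k \mathbb E[\operatorname{dist}(0,\partial\varphi(x_k))]/k<\infty$. Conversely, every positive nonincreasing sequence with $\sum_k\eta_k/k<\infty$ is, up to a constant, a lower bound on some problem in three variables. The worst-case complexity is $\exp(\Theta(1/\epsilon))$.
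- (ii) We give a cubic least-squares problem in four variables on which the gradient norm stays above $1/3$ forever.
- (iii) We propose Guarded LiBCoD, which reaches an $\epsilon$-stationary point within distance $\mathcal O(1/\epsilon)$ of $x_0$ for all locally Lipschitz derivatives. It needs neither $\epsilon$ nor any problem constant. For every prescribed growth of the derivatives, its complexity is optimal, up to constants, over all choices of blocks and regularization parameters.

**Structure of the paper.** Section 2 fixes the notation. Section 3 determines the complexity of LiBCoD for Lipschitz derivatives, and Section 4 treats polynomial least squares. Section 5 presents the guarded method and proves its optimality.

## 2 Notations and preliminaries

Norms are Euclidean or operator norms, and $B_r$ is the closed ball of radius $r$ about the starting point $x_0$. The subdifferential $\partial\varphi(x)$ is the product of the sets
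$$\partial_i\varphi(x)=\nabla_if(x)+\nabla_iF(x)^T\nabla h(F(x))+\partial g_i(x^i).$$
Along a sequence $(x_k)$, we write
$$G_k^i=\operatorname{dist}(0,\partial_i\varphi(x_k)),\qquad G_k=\operatorname{dist}(0,\partial\varphi(x_k)),\qquad N_\epsilon=\inf\{k:G_k\le\epsilon\}.$$
Thus $G_k^2=\sum_i(G_k^i)^2$.

A convex function $h$ with $L_h$-Lipschitz gradient satisfies [15, Section 2.1]
$$h(v)\ge h(w)+\langle\nabla h(w),v-w\rangle+\tfrac1{2L_h}\|\nabla h(v)-\nabla h(w)\|^2\tag{2}$$
and $\|\nabla h(v)\|^2\le2L_h(h(v)-\inf h)$. We also use Hardy's inequality [8, Theorem 326]: for $\xi_j\ge0$,
$$\sum_{k\ge1}\Big(\frac1k\sum_{j=0}^{k-1}\xi_j\Big)^2\le4\sum_{j\ge0}\xi_j^2.\tag{3}$$

## 3 Linearized block coordinate descent with unbounded iterates

In this section, we recall the method and determine its complexity. The first assumption is in force throughout the paper.

**Assumption 1.**
1. The maps $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz derivatives.
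2. The function $h$ is convex, and $\nabla h$ is $L_h$-Lipschitz.
3. Each $g_i$ is proper, lower semicontinuous and convex, and $\partial g(x_0)\ne\emptyset$.
4. For some $\Delta>0$, we have $\varphi(x_0)-(\inf f+\inf h+\inf g)\le\Delta$.

Let $L^f(r)$ and $L^F(r)$ be the Lipschitz constants of $\nabla f$ and $\nabla F$ on $B_r$. Set
$$M(r)=\max_{B_r}\|\nabla F\|,\qquad L(r)=L^f(r)+L^F(r)\sqrt{2L_h\Delta}.$$

**Assumption 2.** There are $L^f,L^F>0$ such that $L^f(r)\le L^f$ and $L^F(r)\le L^F$ for all $r$.

Under Assumption 2, we write $L=L^f+L^F\sqrt{2L_h\Delta}$ and $\kappa=L^F\sqrt{L_h}$.

The Gauss–Newton model at $x_k$ and the trial step in block $i_k$ are
$$\bar\varphi_k(d)=f(x_k)+\langle\nabla f(x_k),d\rangle+h\big(F(x_k)+\nabla F(x_k)d\big)+g(x_k+d),$$
$$d_k(\beta)=\arg\min\big\{\bar\varphi_k(d)+\tfrac\beta2\|d\|^2:\ d^j=0\text{ for }j\ne i_k\big\}.\tag{4}$$

> **Algorithm 3.1 (LiBCoD with a floor).**
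> Input: $x_0$, $\beta_{\min}>0$, $u_{\min}\in(0,1]$, and probabilities $p_i\ge p_{\min}>0$.
> Set $\mathcal R_0=\varphi(x_0)$ and $\beta_{-1}=\mu_{-1}=\beta_{\min}$. For $k=0,1,\dots$:
> 1. Draw $i_k$ from $(p_i)$, independently of the past.
> 2. Choose a floor $\mu_k\ge\mu_{k-1}$.
> 3. Starting from $\beta=\max\{\beta_{k-1}/2,\mu_k\}$, double $\beta$ until $\varphi(x_k+d_k(\beta))\le\mathcal R_k-\frac\beta2\|d_k(\beta)\|^2$.
> 4. Set $\beta_k=\beta$, $d_k=d_k(\beta)$ and $x_{k+1}=x_k+d_k$.
> 5. Choose $u_k\in[u_{\min},1]$ and set $\mathcal R_{k+1}=(1-u_k)\mathcal R_k+u_k\varphi(x_{k+1})$.

The choices $\mu_k$ and $u_k$ are functions of $i_0,\dots,i_k$. By *LiBCoD* we mean the case $\mu_k\equiv\beta_{\min}$. This covers both algorithms of [13], started from their smallest admissible parameter. The monotone one has $u_k\equiv1$.

We will use the notation
$$\lambda_k=\nabla h(F(x_k)),\quad \hat\lambda_k=\nabla h\big(F(x_k)+\nabla F(x_k)d_k\big),\quad S=\frac{2\Delta}{u_{\min}},\quad D=\sqrt{\frac{2\Delta}{\beta_{\min}}}.$$

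### 3.1 Sufficient decrease

The first two parts of the next lemma localize [12, Lemma 3.1] and [13, Lemma 3.1 and Theorem 4.1]. The third controls the movement of $\lambda_k$ without any bound on the Jacobian.

**Lemma 3.1.** *Algorithm 3.1 is well defined, and the following hold.*

1. *We have $\varphi(x_k)\le\mathcal R_k\le\varphi(x_0)$, $\ \|\lambda_k\|^2\le2L_h\Delta$, and $\sum_k\beta_k\|d_k\|^2\le S$.*
2. *If $x_0,\dots,x_k\in B_r$, then $\beta_k\le\max\{\mu_k,2L(r+D)\}$.*
3. *Under Assumption 2, the numbers $e_k=\|\hat\lambda_k-\lambda_k\|+\|\lambda_{k+1}-\hat\lambda_k\|$ satisfy*
$$\sum_ke_k^2\le4L_h\Delta\chi^2,\qquad \chi^2:=1+\frac{L}{u_{\min}\beta_{\min}}.$$

*Proof.* Suppose that $x_k\in B_r$ and $\varphi(x_k)\le\mathcal R_k\le\varphi(x_0)$. Let $i=i_k$, $d=d_k(\beta)$ and $\hat\lambda=\nabla h(F(x_k)+\nabla F(x_k)d)$. Optimality in (4) gives
$$-\nabla_if(x_k)-\nabla_iF(x_k)^T\hat\lambda-\beta d^i\in\partial g_i(x_k^i+d^i).\tag{5}$$
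Combining the corresponding subgradient inequality with (2), we get
$$\bar\varphi_k(d)+\beta\|d\|^2+\tfrac1{2L_h}\|\hat\lambda-\lambda_k\|^2\le\varphi(x_k).\tag{6}$$

Next, let $x'=x_k+d'\in B_{r'}$ with $r'\ge r$ and $\varphi(x')\le\varphi(x_0)$. Then $\|\nabla h(F(x'))\|^2\le2L_h\Delta$. Apply (2) with $w=F(x')$ and $v=F(x_k)+\nabla F(x_k)d'$, and bound the linearization errors of $f$ and $F$. This yields
$$\varphi(x')+\tfrac1{2L_h}\|\nabla h(w)-\nabla h(v)\|^2\le\bar\varphi_k(d')+\tfrac{L(r')}2\|d'\|^2.\tag{7}$$

We claim that every $\beta\ge\max\{\beta_{\min},L(r+D)\}$ is accepted. We may assume $d\ne0$. The function
$$\Psi(\tau)=\varphi(x_k+\tau d)-\varphi(x_k)+\tfrac{\tau\beta}2\|d\|^2$$
is continuous on $[0,1]$. By convexity and (6), $\bar\varphi_k(\tau d)\le\varphi(x_k)-\tau\beta\|d\|^2$. Since $\varphi(x_k+\tau d)=\bar\varphi_k(\tau d)+o(\tau)$, we have $\Psi(\tau)<0$ for small $\tau>0$.

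If $\Psi(\tau)=0$ for some $\tau\in(0,1)$, then $\varphi(x_k+\tau d)\le\varphi(x_0)$ and $\|\tau d\|^2\le\tau\|d\|^2\le D^2$. Hence (7) gives
$$0=\Psi(\tau)\le\tfrac\tau2\big(\tau L(r+D)-\beta\big)\|d\|^2<0,$$
a contradiction. Thus $\Psi(1)\le0$, which proves the claim.

The accepted value is either the first trial or twice a rejected one, so part 2 follows by induction. Steps 3 and 5 give
$$\varphi(x_{k+1})\le\mathcal R_{k+1}\le\mathcal R_k-\tfrac{u_{\min}\beta_k}2\|d_k\|^2,$$
which proves part 1. Finally, under Assumption 2, adding (6) and (7) for $d=d'=d_k$ gives
$$\tfrac1{4L_h}e_k^2\le\varphi(x_k)-\varphi(x_{k+1})+\tfrac L2\|d_k\|^2.$$
Summing over $k$ proves part 3. ∎

As in the analysis of cyclic methods [1, 2], we bound a block subgradient by the movement since that block was last updated. For a sequence $(\xi_j)$, define
$$[\xi]_k^i=\sum_{j=t}^{k-1}\xi_j,$$
where $t<k$ is the last index with $i_t=i$, and $t=0$ if there is none. Put $\ell_k^i=[\,\|d\|\,]_k^i$.

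**Lemma 3.2.** *Let $x_0,\dots,x_k\in B_r$. If $t<k$ is the last index with $i_t=i$, then*
$$G_k^i\le(L(r)+\beta_t)\,\ell_k^i+\|\nabla F(x_t)\|\,\|\lambda_k-\hat\lambda_t\|.\tag{8}$$
*If there is no such index, then $G_k^i\le G_0^i+L(r)\ell_k^i+M(0)\|\lambda_k-\lambda_0\|$.*

*Proof.* Since $x_k^i=x_{t+1}^i$, inclusion (5) at iteration $t$ shows that $\partial_i\varphi(x_k)$ contains
$$\nabla_if(x_k)-\nabla_if(x_t)+\big(\nabla_iF(x_k)-\nabla_iF(x_t)\big)^T\lambda_k+\nabla_iF(x_t)^T(\lambda_k-\hat\lambda_t)-\beta_td_t^i.\tag{9}$$
Taking norms gives (8). In the second case $x_k^i=x_0^i$, and we use the element of $\partial g_i(x_0^i)$ that attains $G_0^i$ in place of (5). ∎

**Lemma 3.3.** *If each $\xi_j\ge0$ is a function of $i_0,\dots,i_j$, then*
$$\sum_k\mathbb E\big[([\xi]_k^i)^2\big]\le\frac4{p_i^2}\sum_j\mathbb E[\xi_j^2].$$

*Proof.* The term $\xi_j$ occurs in $[\xi]_k^i$ exactly when $i_{j+1},\dots,i_{k-1}$ all differ from $i$. This event is independent of $\xi_j$. By Minkowski's inequality,
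$$\|[\xi]_k^i\|_{L^2}\le\sum_{j<k}(1-p_i)^{(k-1-j)/2}\|\xi_j\|_{L^2}.$$
Now apply Young's convolution inequality, using $\sum_{l\ge0}(1-p_i)^{l/2}\le2/p_i$. ∎

### 3.2 Complexity of LiBCoD

**Theorem 3.1 (Iteration complexity).** *Let Assumption 2 hold, and let $(x_k)$ be generated by LiBCoD. Put*
$$P=\Big(\sum_ip_i^{-2}\Big)^{1/2},\qquad A=\frac{12P\chi}{\sqrt{u_{\min}}}\cdot\frac{\kappa\Delta}{\sqrt{\beta_{\min}}}.$$
*There is a constant $C$, depending only on $L^f,L^F,L_h,\Delta$, upper bounds on $G_0$ and $M(0)$, and the algorithm's parameters, such that*
$$\sum_{k\ge K}\frac{\mathbb E[G_k]}k\le A+\frac C{\sqrt K}\qquad\text{for all }K\ge1.\tag{10}$$
*In particular, $\liminf_kG_k=0$ almost surely. For all small $\epsilon>0$, some $k\le\exp(3A/\epsilon)$ satisfies $\mathbb E[G_k]\le\epsilon$.*

*Proof.* Let $r_k=\sum_{j<k}\|d_j\|$ and $\bar\beta=\max\{\beta_{\min},2L\}$. For $t\le k$ we have $\beta_t\le\bar\beta$ and $\|\nabla F(x_t)\|\le M(0)+L^Fr_k$. In both cases of Lemma 3.2, the difference involving $\lambda_k$ has norm at most $[e]_k^i$. Hence
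$$G_k^i\le U_k^i+L^Fr_k[e]_k^i,$$
where
$$U_k^i=G_0^i\,\mathbf 1\{i_0,\dots,i_{k-1}\ne i\}+(L+\bar\beta)\ell_k^i+M(0)[e]_k^i.$$

Let $U_k$ and $V_k$ be the norms of the vectors $(U_k^i)_i$ and $([e]_k^i)_i$. Then $G_k\le U_k+L^Fr_kV_k$. The indicator has expectation $(1-p_i)^k$, so Lemmas 3.1 and 3.3 give
$$\sum_k\mathbb E[U_k^2]\le\frac{C^2}2,\qquad\sum_k\mathbb E[V_k^2]\le16P^2L_h\Delta\chi^2,$$
with $C$ as in the statement. By Hardy's inequality (3), on every sample path,
$$\sum_{k\ge1}\Big(\frac{r_k}k\Big)^2\le\frac{4S}{\beta_{\min}}=\frac{8\Delta}{u_{\min}\beta_{\min}}.$$
Using $\sum_{k\ge K}k^{-2}\le2/K$ and the Cauchy–Schwarz inequality, we obtain
$$\sum_{k\ge K}\frac{\mathbb E[G_k]}k\le\frac C{\sqrt K}+L^F\sqrt{\frac{8\Delta}{u_{\min}\beta_{\min}}}\cdot4P\chi\sqrt{L_h\Delta}.$$
This implies (10).

It follows that $\sum_kG_k/k<\infty$ almost surely, so $\liminf_k G_k=0$. Moreover, for $K\ge2$,
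$$\min_{K\le k<K^2}\mathbb E[G_k]\le\frac{A+C/\sqrt K}{\log K}.$$
Taking $K=\lfloor\exp(3A/(2\epsilon))\rfloor$ proves the last claim. ∎

**Remark 3.1.** The usual rate returns in two cases. If $\|\nabla F(x_k)\|$ is bounded by a constant, the same proof gives $\sum_k\mathbb E[G_k^2]<\infty$. If $b=1$, then (8) gives
$$G_{k+1}\le(L+\bar\beta)\|d_k\|+\tfrac12L_hL^F\big(M(0)+L^Fr_k\big)\|d_k\|^2.$$
Since $r_K=\mathcal O(\sqrt K)$ and some $k<K$ has $\|d_k\|^2=\mathcal O(1/K)$, we get $N_\epsilon=\mathcal O(\epsilon^{-2})$ with no boundedness assumption.

### 3.3 A matching lower bound

All our examples have two blocks. To obtain any $b>2$, append blocks on which $\varphi$ does not depend.

Let $0<\alpha\le1/50$. Let $a:\mathbb R\to[0,\alpha]$ be nonincreasing, $\alpha$-Lipschitz and integrable on $[0,\infty)$. Define
$$c(y)=\frac{2a(\log y)}y+\frac{11\alpha^2}{y^3}\quad(y\ge1),\qquad c(y)=c(1)\quad(y<1).$$
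For $x=(y,z,w)$, with blocks $(y,z)$ and $w$, consider
$$f(x)=\int_y^\infty c+\int_z^\infty a,\qquad F(x)=y(z-w),\qquad h(v)=\tfrac12v^2,\qquad g=0,\tag{11}$$
started at $x_0=(1,0,0)$. The function $f$ is convex. Assumptions 1 and 2 hold with
$$L^f=5\alpha,\qquad L^F=\sqrt2,\qquad L_h=1,\qquad\Delta=3\int_0^\infty a+\tfrac{11}2\alpha^2.$$

**Lemma 3.4.** *On problem (11), LiBCoD with $\beta_{\min}=1$ satisfies $G_k\ge a(\log(k+1))/\sqrt2$ for all $k$ and every sequence of blocks.*

*Proof.* Write $s=z-w$, and mark updated values by a plus sign. We show by induction that $\beta=1$ is always accepted, that $y$ increases by at most $0.05$ per step, and that
$$y\ge1,\qquad0\le s\le3\alpha/y^2,\qquad z\le\log y.\tag{12}$$

A step in the second block replaces $s$ by $s/(1+y^2)$, which preserves (12). The model is exact in that block, so the step is accepted by (6).

Consider a step in the first block. Abbreviate $a=a(z)$, $c=c(y)$ and $Q=1+y^2+s^2$. Note that $ys\le0.06$ and $yc\le0.05$. With $l=ys+s\,d_y+y\,d_z$, the optimality conditions are $d_y=c-sl$ and $d_z=a-yl$. Solving them gives
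$$l=\frac{ys+ya+sc}Q,\qquad d_z=\frac{a(1+s^2)-y^2s-ysc}Q,\qquad s^+=\frac{(s+a)(1+s^2)-ysc}Q.$$

*The variable $y$.* Since $c\le y$,
$$0\le l\le\frac{y(2s+a)}{1+y^2}\le\frac\alpha y\cdot\frac{6+y^2}{1+y^2}\le\frac{7\alpha}{2y}.$$
Thus $0\le sl\le11\alpha^2/y^3$, and so $2a(\log y)/y\le d_y\le0.05$. It follows that
$$\log y^+\ge\log y+\frac{d_y}{2y}\ge\log y+\frac{a(\log y)}{y^2}.\tag{13}$$

*The variable $s$.* Since $yc\le1$, we have $s^+\ge0$. Also,
$$s^+\le\frac\alpha{y^2}\cdot\frac{3+y^2}{1+y^2}\,(1+s^2)\le\frac{2\alpha(1+s^2)}{y^2}\le\frac{3\alpha}{(y^+)^2}.$$

*The variable $z$.* Since $ys\le1$, we have $(1+s^2)/Q\le y^{-2}$, and hence $d_z\le a(z)/y^2$. The map $\tau\mapsto\tau+a(\tau)/y^2$ is nondecreasing. By (12) and (13),
$$z^+\le z+\frac{a(z)}{y^2}\le\log y+\frac{a(\log y)}{y^2}\le\log y^+.$$

*Acceptance.* We have $F(x^+)=l+d_yd_z$ and $0\le F(x^+)=y^+s^+\le3\alpha$. Therefore
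$$\varphi(x^+)-\bar\varphi_k(d)\le\tfrac{5\alpha}2\|d\|^2+F(x^+)\,d_yd_z\le4\alpha\|d\|^2.$$
Together with (6), this shows that the step is accepted, and the induction is complete.

Consequently, $z_k\le\log y_k\le\log(k+1)$. The lemma follows from the identity $\partial_z\varphi+\partial_w\varphi=-a(z)$. ∎

**Theorem 3.2 (Lower bound).** *Fix $\beta_{\min}>0$. The following statements hold for LiBCoD with every sequence of blocks.*

1. *Let $(\eta_k)_{k\ge1}$ be positive and nonincreasing, with $\sum_k\eta_k/k<\infty$. Then some problem satisfying Assumptions 1 and 2 has $\inf_{k\ge1}G_k/\eta_k\ge c_0$ for a constant $c_0>0$.*
2. *Fix $L^f,L^F,L_h,\Delta>0$. For every small $\epsilon>0$, some problem with these constants, and with $G_0$ and $M(0)$ bounded independently of $\epsilon$, has*
$$G_k>\epsilon\qquad\text{whenever}\qquad k+1\le\exp\Big(\frac{\kappa\Delta}{12\sqrt{\beta_{\min}}\,\epsilon}\Big).$$

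*Proof.* We first rescale (11); in part 1, take $L^F=L_h=1$. Put $\nu=\sqrt{2\beta_{\min}}/\kappa$, and replace $f,F,h,x_0$ by
$$\beta_{\min}\nu^2f(\cdot/\nu),\qquad L^FF/\sqrt2,\qquad L_hh,\qquad\nu x_0.$$
The new objective is $\beta_{\min}\nu^2\varphi(\cdot/\nu)$. Its LiBCoD iterates are $\nu$ times those of Lemma 3.4, and its gradients are multiplied by $\beta_{\min}\nu$.

For part 1, let $\eta(\tau)=\eta_{\max\{1,\lfloor e^\tau\rfloor\}}$. This function is nonincreasing, and $\int_0^\infty\eta\le\sum_k\eta_k/k$. Take $\alpha=1/50$ and
$$a(\tau)=\frac\alpha{\eta_1}\int_{\tau-2}^{\tau-1}\eta.$$
This function is admissible in (11), and $a(\log(k+1))\ge\alpha\eta_k/\eta_1$. Apply Lemma 3.4.

For part 2, take $\alpha=2\epsilon/(\beta_{\min}\nu)$ and $T=\Delta/(8\nu\epsilon)$. Let $a$ equal $\alpha$ up to $T$, decrease linearly on $[T,T+1]$, and vanish afterwards. The rescaled problem has initial gap $\frac34\Delta+\mathcal O(\epsilon)$, and its $\nabla f$ is $\mathcal O(\epsilon)$-Lipschitz. Moreover, $G_0=\mathcal O(\epsilon)$ and $M(0)=L^F\nu$. Lemma 3.4 gives $G_k\ge\sqrt2\,\epsilon$ whenever $\log(k+1)\le T$. Since $8\sqrt2<12$, the claim follows. ∎

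Theorems 3.1 and 3.2 characterize the possible decay rates. A positive nonincreasing sequence $(\eta_k)$ bounds a multiple of $\mathbb E[G_k]$ from below on some problem in this class if and only if $\sum_k\eta_k/k<\infty$. When $\beta_{\min}\ge L$, the exponents in the two complexity bounds also agree, up to a factor depending only on $(p_i)$ and $u_{\min}$.

## 4 Least-squares problems with polynomial residuals

Let $f=0$ and $h=\frac12\|\cdot\|^2$. If $F$ is a polynomial map of degree at most two, then Assumption 2 holds, and LiBCoD reaches every accuracy almost surely. This covers matrix completion and weighted low-rank approximation. There $F$ is affine in each factor, so LiBCoD is randomized proximal alternating least squares.

We now show that degree two is the limit. For $x=(y,v,z,w)$, with blocks $(y,v,z)$ and $w$, let $g=0$ and
$$F(x)=\big(y^2(z-w),\ \ yv^2-1,\ \ v,\ \ z\big).\tag{14}$$

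**Theorem 4.1 (Failure for cubic residuals).** *For every $\beta_{\min}>0$ and all sufficiently large $y_0$, LiBCoD started at $(y_0,y_0^{-1/2},1,1)$ satisfies $\|\nabla\varphi(x_k)\|>1/3$ for all $k$ and every sequence of blocks.*

*Proof.* Write $\beta=\beta_{\min}$, $\gamma=1+\beta$ and $s=z-w$. All constants in $\mathcal O(\cdot)$ depend only on $\beta$. We show by induction that the value $\beta$ is always accepted and that
$$y\ge y_0,\qquad|yv^2-1|\le1/y,\qquad|s|\le2/y^4,\qquad|z-1|\le1/2.\tag{15}$$
This suffices, because $\partial_z\varphi+\partial_w\varphi=z\ge1/2$.

In the second block the model is exact, so the step is accepted. It multiplies $s$ by $\beta/(\beta+y^4)$ and preserves (15).

For a step in the first block, (6) gives $\beta\|d\|^2\le\varphi(x_k)=\mathcal O(1)$. The first two linearized residuals are
$$l_1=y^2s+2ys\,d_y+y^2d_z,\qquad l_2=yv^2-1+v^2d_y+2yv\,d_v.$$
The optimality conditions read
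$$\beta d_y=-2ys\,l_1-v^2l_2,\qquad\gamma d_v=-v-2yv\,l_2,\qquad\gamma d_z=-z-y^2l_1.\tag{16}$$
Eliminating $d_z$ and $d_v$, and using (15) and $d_y=\mathcal O(1)$, we find
$$l_1=\frac{\gamma(y^2s+2ys\,d_y)-y^2z}{\gamma+y^4}=-\frac z{y^2}+\mathcal O(y^{-6}),$$
$$l_2=\frac{\gamma(yv^2-1+v^2d_y)-2yv^2}{\gamma+4y^2v^2}=-\frac1{2y}+\mathcal O(y^{-2}).$$
Substituting into (16) gives
$$d_y=\frac1{2\beta y^2}+\mathcal O(y^{-3}),\qquad d_v=\mathcal O(y^{-3/2}),\qquad d_z=\mathcal O(y^{-4}).\tag{17}$$
The two nonzero linearization errors are therefore
$$E_1=2y\,d_yd_z+s^+d_y^2=\mathcal O(y^{-5}),\qquad E_2=2v\,d_yd_v+y^+d_v^2=\mathcal O(y^{-2}).$$
Consequently,
$$s^+=\frac{l_1-2ys\,d_y}{y^2}=-\frac z{y^4}+\mathcal O(y^{-7}),\qquad F_2(x^+)=l_2+E_2=-\frac1{2y}+\mathcal O(y^{-2}).$$
For large $y_0$, these estimates preserve the first three conditions in (15).

To check acceptance, note that $F_1(x^+)=\mathcal O(y^{-2})$ and $F_2(x^+)<0$. By convexity of $h$,
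$$\begin{aligned}\varphi(x^+)-\bar\varphi_k(d)&\le F_1(x^+)E_1+F_2(x^+)E_2\\&\le F_1(x^+)E_1+2F_2(x^+)\,v\,d_yd_v=\mathcal O(y^{-5}).\end{aligned}$$
By (17), this is at most $\frac\beta2d_y^2$ for large $y_0$. Hence (6) shows that the step is accepted.

Finally, (17) gives $|d_z|=\mathcal O(1/y-1/y^+)$. Summing over all steps taken so far yields $|z^+-1|=\mathcal O(1/y_0)$, which is at most $1/2$ for large $y_0$. ∎

## 5 Guarded linearized block coordinate descent method

By Ekeland's principle [5], the ball $B_{\Delta/\epsilon}$ always contains an $\epsilon$-stationary point. In this section, we modify LiBCoD so that it stays within a comparable distance until it finds one.

Fix $\theta\in(0,1/2]$. *Guarded LiBCoD* is Algorithm 3.1 with the following Step 2. If the block $i=i_k$ has been drawn before and $\ell_k^i>0$, set
$$\mu_k=\max\Big\{\mu_{k-1},\ \theta\,\frac{G_k^i}{\ell_k^i}\Big\}.\tag{18}$$
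Otherwise, set $\mu_k=\mu_{k-1}$.

The quotient compares the residual found on returning to a block with the distance travelled since its previous visit. It thus detects the coupling between blocks, which the block model omits. Quotients of this kind are familiar curvature estimates in adaptive gradient methods; see, e.g., [11].

The rule uses only the current block derivatives and one stored path length per block. If $G_k^i$ is inconvenient to compute, the norm of the vector (9) can replace it in (18), and the proofs below still apply.

### 5.1 Complexity of Guarded LiBCoD

Lemma 3.2 shows that $G_k^i=0$ at a return visit with $\ell_k^i=0$. Hence every return visit satisfies
$$\theta G_k^{i_k}\le\mu_k\ell_k^{i_k}.\tag{19}$$
In the next proof, iterations that draw a nearly stationary block are charged to those that do not, in the spirit of analyses with probabilistic models [3].

**Lemma 5.1.** *For every $\epsilon>0$, Guarded LiBCoD satisfies*
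$$\mathbb E\Big[\sum_{k<N_\epsilon}\frac1{\mu_k}\Big]\le\Gamma:=\frac{3b}{p_{\min}\beta_{\min}}+\frac{8bS}{p_{\min}^2\theta^2\epsilon^2}.$$

*Proof.* Put $\pi_k=\min\{1,(G_k^{i_k}/\epsilon)^2\}$ and $\xi_j=\sqrt{\beta_j}\,\|d_j\|$. We first bound $\sum_k\pi_k/\mu_k$. Fix a block $i$. For a return visit $k$, let $t$ denote the preceding visit. There are three kinds of visits.

*Case 1: the first visit.* It contributes at most $1/\beta_{\min}$.

*Case 2: $\mu_k>2\mu_t$.* The floor is nondecreasing, so the $j$-th such visit has $\mu_k>2^j\beta_{\min}$. Together, these visits contribute at most $1/\beta_{\min}$.

*Case 3: $\mu_k\le2\mu_t$.* Then $\beta_j\ge\mu_t\ge\mu_k/2$ for $t\le j<k$. By (19),
$$\frac{\pi_k}{\mu_k}\le\frac{\mu_k(\ell_k^i)^2}{\theta^2\epsilon^2}\le\frac{2([\xi]_k^i)^2}{\theta^2\epsilon^2}.$$

The variable $[\xi]_k^i$ is independent of $i_k$. Lemmas 3.1 and 3.3 therefore give
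$$\sum_k\mathbb E\big[\mathbf 1\{i_k=i\}([\xi]_k^i)^2\big]\le4S/p_i.$$
Summing over the blocks, we obtain
$$\mathbb E\Big[\sum_k\frac{\pi_k}{\mu_k}\Big]\le W:=\frac{2b}{\beta_{\min}}+\frac{8bS}{p_{\min}\theta^2\epsilon^2}.$$

The event $\{k<N_\epsilon\}$ and the number $\mu_{k-1}$ are determined by $i_0,\dots,i_{k-1}$. On this event,
$$\mathbb E[\pi_k\mid i_0,\dots,i_{k-1}]\ge p_{\min}\sum_i\min\{1,(G_k^i/\epsilon)^2\}\ge p_{\min}.$$
Moreover, $1/\mu_k\le\pi_k/\mu_k+(1-\pi_k)/\mu_{k-1}$. The finite number $X_K=\mathbb E\big[\sum_{k<\min\{N_\epsilon,K\}}1/\mu_k\big]$ therefore satisfies
$$X_K\le W+(1-p_{\min})\big(1/\beta_{\min}+X_K\big).$$
Thus $X_K\le\Gamma$. Let $K\to\infty$. ∎

**Theorem 5.1 (Iteration complexity).** *Let $(x_k)$ be generated by Guarded LiBCoD under Assumption 1 alone. For $\epsilon>0$ and $\delta\in(0,1)$, put*
$$R=\sqrt{S\Gamma/\delta},\qquad\Lambda=\beta_{\min}+2L(R+D)+2L_hM(R)^2.$$
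*With probability at least $1-\delta$, we have $N_\epsilon\le\Lambda\Gamma/\delta$ and $x_0,\dots,x_{N_\epsilon}\in B_R$. In particular, $N_\epsilon$ is almost surely finite.*

*Proof.* By Lemma 5.1 and Markov's inequality, the event $\sum_{k<N_\epsilon}1/\mu_k\le\Gamma/\delta$ has probability at least $1-\delta$. On this event,
$$\sum_{k<N_\epsilon}\|d_k\|\le\Big(\sum_{k<N_\epsilon}\frac1{\beta_k}\Big)^{1/2}\Big(\sum_k\beta_k\|d_k\|^2\Big)^{1/2}\le R.$$
Hence the iterates up to $N_\epsilon$ lie in $B_R$.

We prove by induction that $\mu_k\le\Lambda$ for $k<N_\epsilon$. Suppose that (18) is applied at iteration $k$, and let $t$ be the preceding visit to $i=i_k$. Lemma 3.1 and the induction hypothesis give $\beta_t\le\Lambda$. Also,
$$\|\lambda_k-\hat\lambda_t\|\le L_h\big(\|F(x_k)-F(x_t)\|+\|\nabla F(x_t)d_t\|\big)\le2L_hM(R)\,\ell_k^i.$$
By (8),
$$\theta\,\frac{G_k^i}{\ell_k^i}\le\tfrac12\big(L(R)+\Lambda+2L_hM(R)^2\big)\le\Lambda.$$
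This completes the induction. Therefore $N_\epsilon/\Lambda\le\sum_{k<N_\epsilon}1/\mu_k\le\Gamma/\delta$. ∎

For a nondecreasing function $\bar M\ge1$, we say that a problem has *growth $\bar M$* if $L^f(r)$, $L^F(r)$ and $M(r)$ are at most $\bar M(r)$ for all $r$.

**Corollary 5.1.** *Fix $\delta$, $L_h$, $\Delta$ and the algorithm's parameters. As $\epsilon\to0$, the following bounds hold with probability at least $1-\delta$.*

1. *Under Assumption 2, $N_\epsilon=\mathcal O(\kappa^2\Delta^3\epsilon^{-4})$.*
2. *For growth $\bar M$, $N_\epsilon=\mathcal O(\bar M(C/\epsilon)^2\epsilon^{-2})$ with a constant $C$. In particular, $N_\epsilon=\mathcal O(\epsilon^{-2q})$ when $f=0$ and $F$ is a polynomial of degree $q\ge1$.*
3. *If $\{\varphi\le\varphi(x_0)\}$ is bounded, then $N_\epsilon=\mathcal O(\epsilon^{-2})$.*

*Proof.* We have $\Gamma=\mathcal O(\Delta\epsilon^{-2})$ and $R=\mathcal O(\Delta/\epsilon)$, which gives part 2. For part 1, use also $M(R)\le M(0)+L^FR$. For part 3, run the induction in the proof of Theorem 5.1 on a fixed ball containing the level set. ∎

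On the cubic system (14), Guarded LiBCoD thus needs $\mathcal O(\epsilon^{-6})$ iterations.

### 5.2 Optimality among all regularization rules

A *block Gauss–Newton sequence* is any sequence $x_{k+1}=x_k+d_k(\beta_k)$ given by (4). The blocks $i_k$ and the parameters $\beta_k>0$ are arbitrary and may be chosen with full knowledge of the problem. No acceptance test is imposed.

**Theorem 5.2 (Lower bound).** *Let $\epsilon,\Delta,L_h,H>0$, and put $R_0=\Delta/(33\epsilon)$. There is a two-block problem in $\mathbb R^3$ that satisfies Assumptions 1 and 2, with*
$$F=0\text{ on }B_{R_0},\qquad\|\nabla F\|\le\tfrac32H,\qquad L^F=\frac{3H}{R_0},\qquad L^f=\frac{3\epsilon}{R_0},$$
*on which every block Gauss–Newton sequence has $G_k>\epsilon$ for all $k\le L_hH^2\Delta/(66\epsilon^2)$.*

*Proof.* Define
$$\sigma(\tau)=\int_0^\tau\min\{1,\max\{0,2-|\zeta|\}\}\,d\zeta,\qquad\rho(\tau)=\tfrac12+\tfrac13\sigma(\tau-2).$$
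Then $\sigma(\tau)=\tau$ on $[-1,1]$, $|\sigma|\le3/2$, $0\le\sigma'\le1$, and $\sigma'$ is $1$-Lipschitz. The function $\rho$ vanishes for $\tau\le0$ and equals $1$ for $\tau\ge4$.

Use $x=(y,z,w)$ with blocks $(y,z)$ and $w$, and write $s=z-w$. Take $x_0=0$, $g=0$, $h(v)=L_hv^2/2$, and
$$F(x)=HR_0\,\rho\Big(\frac y{R_0}-1\Big)\sigma\Big(\frac s{R_0}\Big),$$
$$f(x)=-2\epsilon R_0\Big[9\sigma\Big(\frac y{9R_0}\Big)+\rho\Big(\frac y{R_0}-5\Big)\Big(\frac32+\sigma\Big(\frac z{R_0}\Big)\Big)\Big].$$
The stated derivative bounds follow by differentiation. The initial gap is $33\epsilon R_0=\Delta$, and $\partial_yf\le0$ everywhere.

Let $\omega=2\epsilon/(L_hH^2)$, so that the claim concerns $k\le R_0/\omega$. Since $G_0=2\epsilon$, we may assume $\omega\le R_0$. We show that all iterates satisfy
$$y\ge0,\qquad0\le s\le\omega,\qquad z=w=0\ \text{ if }y<5R_0.\tag{20}$$

Under (20), we have $\partial_yF=0$. The first-block subproblem therefore separates, and $d_y=-\partial_yf/\beta_k\ge0$. If $y<5R_0$, then $F=0$ and $\partial_zf=0$, so neither $z$ nor $w$ moves.

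If $y\ge5R_0$, then $F=Hs$ and $\partial_zF=-\partial_wF=H$. A step in either block gives
$$s^+=\frac{\beta_ks+a}{\beta_k+L_hH^2},$$
where $a=-\partial_zf\in[0,2\epsilon]$ for the first block and $a=0$ for the second. Thus $s^+\in[0,\omega]$, which proves (20).

It also follows that $z$ moves by at most $\omega$ per step. Hence $|z_k|\le R_0$ for $k\le R_0/\omega$. At such an iterate there are two possibilities. If $y\le9R_0$, then $\partial_y\varphi=\partial_yf\le-2\epsilon$. If $y>9R_0$, then $\partial_z\varphi+\partial_w\varphi=-2\epsilon$. In both cases, $G_k\ge\sqrt2\,\epsilon$. ∎

**Corollary 5.2.** *For all small $\epsilon$, the following lower bounds hold for every choice of blocks and regularization parameters.*

1. *For given $L^f,L^F,L_h,\Delta$, some problem satisfying Assumption 2 has $N_\epsilon\ge10^{-6}\kappa^2\Delta^3\epsilon^{-4}$.*
2. *For given $\bar M,L_h,\Delta$, some problem of growth $\bar M$ has*
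$$N_\epsilon\ge\frac{L_h\Delta}{150\,\epsilon^2}\,\bar M\Big(\frac\Delta{33\epsilon}\Big)^2.$$

*Proof.* In Theorem 5.2, take $H=L^FR_0/3$ for part 1 and $H=\frac23\bar M(R_0)$ for part 2. The remaining class conditions hold for small $\epsilon$, since $R_0\to\infty$ and $F$ vanishes on $B_{R_0}$. ∎

These bounds match parts 1 and 2 of Corollary 5.1. In part 2, the constants inside and outside $\bar M$ differ.

**Remark 5.1.** Corollary 5.2(1) also shows that the explicit bounds in [13, Theorems 3.1 and 4.2] need correction when $b\ge2$. On our instance, the LiBCoD iterates are bounded: $0\le w\le z\le3R_0$, and $y$ stops once it passes $18R_0$. The Jacobian has norm $\mathcal O(1/\epsilon)$, so those bounds would give $\mathcal O(\epsilon^{-2})$ iterations. The discrepancy comes from [13, (13), (17) and (18)], where an expectation over $i_k$ is taken as if $x_{k+1}$ did not depend on $i_k$. For a fixed problem whose iterates stay in a fixed compact set, the order $\epsilon^{-2}$ remains valid by the argument of Remark 3.1.

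## 6 Conclusion

In this paper, we showed that boundedness is essential to polynomial guarantees for LiBCoD and that nonmonotone acceptance does not replace it. Without boundedness, the complexity is $\exp(\Theta(1/\epsilon))$ for Lipschitz derivatives, and the method can fail on cubic least squares. The safeguard (18) restores a complexity bound for all locally Lipschitz derivatives, with the best dependence on $\epsilon$ available to block Gauss–Newton steps.

We did not optimize the dependence on the number of blocks. Our lower bounds also do not cover methods that use momentum or stored Jacobian blocks. It would be interesting to know how closely such methods, with limited memory, can approach the $\epsilon^{-2}$ complexity of full prox-linear steps [4, 12].
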